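# Reducing one-bit compressed sensing with random convolutions to binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the direction of every $s$-sparse vector in $\mathbb R^N$ can be recovered with error $O(s\log^{12}N/m)$ from the signs of any $m$ prescribed entries of its convolution with one Gaussian vector. The recovery runs in nearly linear time and tolerates adversarial sign errors. Up to the logarithm, no measurement matrix does better. The previous guarantee for these measurements had error of order $(s/m)^{1/4}$, and required $s\lesssim\sqrt N$ and randomly chosen entries. The problem is reduced to a statement about classifying time series: for sparse linear classifiers, the overlapping windows of white noise satisfy the same relative deviation bound as independent examples, up to logarithms.

## 1 Introduction

One-bit compressed sensing asks for an $s$-sparse unit vector $x\in\mathbb R^N$, given the $m$ bits $\operatorname{sign}(Ax)$. When $A$ has independent Gaussian entries the problem is essentially solved. The optimal error is $s/m$ up to logarithms [10], and binary iterative hard thresholding attains it [12]. Such matrices, however, are costly to store and apply, and are rarely available in a physical device. A standard substitute is a partial circulant matrix: convolve $x$ with one random vector and keep $m$ entries. Without quantization, this substitution costs only logarithmic factors [11].

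The problem considered here is whether the same is true when only the signs are kept. Dirksen, Jung and Rauhut [4] obtained error $\delta$ from about $\delta^{-4}s\log N$ randomly selected entries of a Gaussian convolution, provided that $s$ is at most of order $\sqrt N$. Dirksen and Mendelson [5] reached $\delta^{-2}s$ measurements, up to logarithms, in a different model, where independent random thresholds are added before the signs are taken. See [3] for a survey. To our knowledge, two questions have remained open. Do the plain signs suffice at all sparsity levels? Can a random convolution attain the optimal order $s/\delta$?

We answer both in the affirmative, for an arbitrary fixed set of entries (Theorem 3). We also obtain the binary embedding property (Theorem 2) and the $\ell_1/\ell_2$ restricted isometry property of [4], without the restriction on $s$. The powers of the logarithm are not optimized, and the proof uses that the generating vector is Gaussian.

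The classification viewpoint follows the work of Ryabko and Mary [17] on time series. They use the overlapping windows of a series as examples in a classification problem. They measure the discrepancy between distributions by the advantage of the best classifier in a class, and sum such discrepancies over window lengths in a "telescope distance". The rows of a circulant matrix are the windows of white noise, and one-bit measurements are the labels that a linear classifier gives to these windows. So it suffices to show that no combination of a few sparse linear classifiers can tell the windows from independent Gaussian vectors.

The consistency theorem of [17] rests on [1] and treats each window length as fixed, whereas our windows are as long as the series. Three ingredients make up for this. The first is a telescope that runs over frequencies: the noise is revealed in $O(\log N)$ stages, starting where the Fourier transform of the classifier is largest. The second is a choice of weights, which shows that the stages with poor concentration involve few essentially different classifiers. The third is a subgaussian increment bound within one stage.

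Several other ideas are borrowed. The covering estimate is that of Rudelson and Vershynin [16], used for convolutions in [11]. Renormalizing by the remaining covariance is reminiscent of stochastic localization [6]. The passage from a deviation bound to convergence of hard thresholding follows [8, 12, 13, 2]. The obstacle that we remove, a peak in the Fourier transform of the signal, also appears in convolutional phase retrieval [15]. A different line of work obtains fast rates for convolutions by using quantizers with memory [7].

**Organisation.** Section 2 collects notation and standard tools. Section 3 states the bound on the classification distance. Section 4 builds the telescope, and Section 5 uses it to prove the bound. Sections 6 and 7 treat binary embedding and recovery.

## 2 Notation and definitions

Let $N\ge3$ and $\Lambda:=\log N$. Coordinates are indexed by $\mathbb Z_N$. Let $g\in\mathbb R^N$ be standard Gaussian. Its *windows* are $a_i:=(g_{i+t})_{t\in\mathbb Z_N}$. Fix any $\Omega\subset\mathbb Z_N$ with $|\Omega|=m\ge1$, and let $A$ be the matrix with rows $a_i$, $i\in\Omega$. Up to a permutation of columns, $A$ is a partial circulant matrix. We put $\operatorname{sign}0:=1$.

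An integer $q\ge1$ is fixed; the applications use $q\le3$. The constants in $\lesssim$ and $O(\cdot)$, and those denoted by $C$, depend only on $q$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

For a matrix $X\in\mathbb R^{N\times q}$ with rows $X_t\in\mathbb R^q$, define
$$
(g\star X)_i:=X^\top a_i=\sum_t g_{i+t}X_t,\qquad
\hat X(f):=\sum_tX_te^{-2\pi \mathrm ift/N},\qquad
\|X\|_*:=\max_f\|\hat X(f)\|.
$$
The linear map $g\mapsto g\star X$ has operator norm $\|X\|_*$. For an even function $u:\mathbb Z_N\to\mathbb R$, let $M_u$ be the real symmetric matrix that multiplies Fourier transforms by $u$. Then
$$
(M_ug)\star X=g\star(M_uX),\qquad X^\top M_uX=\frac1N\sum_fu(f)\hat X(f)\hat X(f)^*. \tag{1}
$$
The density of $F\subset\mathbb Z_N$ is $\operatorname{dens}F:=|F|/N$.

We use three standard facts.

**(G1)** If $\gamma$ is a standard Gaussian vector, $G$ is Lipschitz and $p\ge2$, then $\|G(\gamma)-\mathbf EG(\gamma)\|_{L^p}\lesssim\sqrt p\,\big\|\,\|\nabla G(\gamma)\|\,\big\|_{L^p}$ [14, Theorem 2.2].

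**(G2)** Let a continuous process on a totally bounded metric space $(T,d)$ satisfy $\|\Delta(t)-\Delta(t')\|_{L^p}\le\sqrt p\,d(t,t')$ for all $p\ge2$. Let $\mathcal N(u)$ be the least number of sets of diameter at most $u$ that cover $T$. Then, with probability at least $1-2e^{-v^2}$,
$$
\sup_{t,t'}|\Delta(t)-\Delta(t')|\lesssim\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+v\operatorname{diam}T .
$$
This is Dudley's inequality [19, Theorem 8.1.6].

**(G3)** For measurable $\psi:\mathbb R^q\to[0,1]$, put $\psi_\Sigma(y):=\mathbf E\psi(y+\Sigma^{1/2}\zeta)$, with $\zeta$ standard Gaussian. If $\Sigma,\Sigma'\succeq\eta^2I$, then $\psi_\Sigma$ is $\eta^{-1}$-Lipschitz and $|\psi_\Sigma-\psi_{\Sigma'}|\lesssim\eta^{-2}\|\Sigma-\Sigma'\|$. This follows by differentiating the Gaussian density.

We also need the covering estimate of [16, 11].

**Lemma 1.** *Let $1\le s\le N$. Let $\mathcal Y$ be a set of $N\times q$ matrices, each with at most $qs$ nonzero rows, of Frobenius diameter at most $R$. Then, for the norm $\|\cdot\|_*$,*
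$$
\log\mathcal N(u)\lesssim sR^2\Lambda^2/u^2,\qquad \int_0^\infty\sqrt{\log\mathcal N(u)}\,du\lesssim R\sqrt s\,\Lambda^2 .
$$

*Proof.* A difference of two elements has at most $2q^2s$ nonzero entries, whose absolute values sum to at most $b:=qR\sqrt{2s}$. Hence $\mathcal N(u)=1$ for $u\ge b$.

Let $u<b$, and translate $\mathcal Y$ so that it contains $0$. Each element is the mean of a random matrix that is zero or has a single nonzero entry, equal to $\pm b$. By Hoeffding's inequality and a union bound over $f$, some average of $n=\lceil Cb^2\Lambda/u^2\rceil$ such matrices is within $u/2$ of this element. There are at most $(2Nq+1)^n$ averages, which gives the first bound.

Choosing the support and comparing volumes gives also $\log\mathcal N(u)\lesssim s\log(N(2+R/u))$. Integrate this bound over $(0,R)$ and the first one over $(R,b)$. ∎

## 3 A distance between windows and independent examples

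Let $P$ be the standard Gaussian distribution on $\mathbb R^N$, and let $P_\Omega$ be the empirical distribution of the windows $a_i$, $i\in\Omega$. As in [17], we compare them through a class $\mathcal H$ of sets:
$$
d_{\mathcal H}(P_\Omega,P):=\sup_{h\in\mathcal H}|P_\Omega(h)-P(h)|.
$$

**Definition 1 (sparse linear classifiers).** The class $\mathcal H_{s,q}$ consists of the sets
$$
\{a\in\mathbb R^N:\langle a,x_c\rangle\in I_c\text{ for }c=1,\dots,q\},
$$
where the $x_c$ are $s$-sparse unit vectors and the $I_c$ are intervals, bounded or not.

Everything that follows is derived from the next theorem.

**Theorem 1.** *There is a constant $C$, depending only on $q$, with the following property. Put $\varepsilon_s:=Cs\Lambda^{11}/m$. With probability at least $1-N^{-\log N}$, for all $s\ge1$ and all $h\in\mathcal H_{s,q}$,*
$$
|P_\Omega(h)-P(h)|\le\sqrt{\varepsilon_sP(h)}+\varepsilon_s. \tag{2}
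$$
*In particular, $d_{\mathcal H_{s,q}}(P_\Omega,P)\lesssim\sqrt{s\Lambda^{11}/m}$.*

For independent examples, (2) holds with a lower power of the logarithm, by the relative deviation inequality of Vapnik and Chervonenkis [18].

**Remark.** For a fixed $s$-sparse classifier, each $g_t$ affects at most $s$ labels. A deviation $\delta$ therefore has probability at most $2e^{-2\delta^2m/s}$ [9], and a moving average shows that the factor $1/s$ cannot be removed. A union bound over $e^{O(s\Lambda)}$ classifiers then requires $m\gtrsim s^2$. Theorem 1 says that the two factors $s$ are never paid together.

For a white-noise sample of length $n$, take $N=n$ and $\Omega=\{1,\dots,n-k+1\}$. The half-space distance between the windows of length $k\le n/2$ and their true law is then $O(\sqrt{k\log^{11}n/n})$. So in this case the summands of the empirical telescope distance of [17] converge up to orders $k$ that are nearly linear in $n$.

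In Sections 4 and 5 we may assume that $s\le N$ and that $N$ exceeds a constant depending on $q$. Smaller $N$ are covered by enlarging $C$.

## 4 Telescoping over frequencies

Let $\mathcal X$ be the set of $N\times q$ matrices whose columns are $s$-sparse unit vectors. Put $\eta:=N^{-2}$. Let $J$ be the least integer with
$$
4^{-J}q^2N(q+1)^{q+1}\eta^{-2q}\le N^{-20}, \tag{3}
$$
so that $J\lesssim\Lambda$. Realize the noise as $g=\sum_{l=0}^Jc_lg^{(l)}$, where the $g^{(l)}$ are independent standard Gaussian vectors, $c_l^2=\frac34 4^{-l}$ for $l<J$, and $c_J^2=4^{-J}$.

**Definition 2 (profile).** A *profile* is an even function $r:\mathbb Z_N\to\{1,4^{-1},\dots,4^{-J}\}$. The corresponding *revealed noise* is
$$
g_r:=\sum_{l=0}^Jc_lM_{\mathbf 1\{r<4^{-l}\}}\,g^{(l)}.
$$

Thus $r(f)$ is the fraction of the variance at frequency $f$ that is still hidden. Projections of $g^{(l)}$ on disjoint symmetric sets of frequencies are independent. Hence, for $r'\le r$, the vectors $g_r$ and $g_{r'}-g_r$ are independent, with covariances $M_{1-r}$ and $M_{r-r'}$.

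**Definition 3 (remaining covariance and peak).** For $X\in\mathcal X$ and a profile $r$, let
$$
\Sigma(X,r):=\eta^2I+X^\top M_rX,\qquad
\kappa(X,r):=\max_f\sqrt{r(f)}\,\|\Sigma(X,r)^{-1/2}\hat X(f)\|.
$$

We have $\eta^2I\preceq\Sigma(X,r)\preceq(q+1)I$, and (1) gives $\kappa(X,r)^2\ge4^{-J}/2$. The matrix $X\Sigma(X,1)^{-1/2}$ has at most $qs$ nonzero rows and squared norm at most $q$, so $\kappa(X,1)^2\le q^2s$.

The next lemma is deterministic. It decides in which order the noise is revealed for each $X$.

**Lemma 2.** *There are finite partitions $\mathcal A_0,\dots,\mathcal A_J$ of $\mathcal X$, each refining the previous one, with the following properties. Each cell $T$ of each level has a profile $r_T$, a matrix $\Sigma_T\succeq\eta^2I$ and a weight $w_T>0$. At each level the weights sum to at most 1. For all $X,X'\in T$:*

*(a) $\|\Sigma(X,r_T)-\Sigma_T\|\le\eta^2/N$ and $\|(X-X')\Sigma_T^{-1/2}\|\lesssim\sqrt\Lambda$.*

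*(b) If $T\in\mathcal A_0$, then $r_T\equiv1$. If $T\in\mathcal A_J$, then $\|M_{\sqrt{r_T}}X\|_*\le N^{-10}$.*

*(c) If $T$ has parent $S$, then $r_T\le r_S$, and there is a number $0<\theta_T\lesssim\sqrt s$ such that*
$$
\|M_{\sqrt{r_S}}X\Sigma_T^{-1/2}\|_*\lesssim\theta_T,\qquad \|(X-X')\Sigma_T^{-1/2}\|_*\le\theta_T, \tag{4}
$$
$$
\operatorname{dens}\{r_T<1\}\lesssim\Lambda/\theta_T^2,\qquad \log(1/w_T)\lesssim s\Lambda^4/\theta_T^2. \tag{5}
$$

*Proof.* **Construction.** Given a profile $r$, any subset of $\mathcal X$ can be split into at most $L=N^{O(1)}$ parts on each of which $\Sigma(\cdot,r)$ varies by at most $\eta^2/N$. We call this a covariance split. For each resulting part $T$, put $r_T:=r$ and let $\Sigma_T$ be one of the values of $\Sigma(\cdot,r)$ on $T$. This ensures the first half of (a), and hence
$$
\tfrac12\Sigma_T\preceq\Sigma(X,r_T)\preceq2\Sigma_T\qquad(X\in T). \tag{6}
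$$

Let $\mathcal A_0$ be a covariance split of $\mathcal X$ for $r\equiv1$. A cell $S\in\mathcal A_{j-1}$ is refined in four steps.

1. Group its elements by the power of two $\theta$ for which $\theta/2<\kappa(X,r_S)\le\theta$. There are at most $L'\lesssim\Lambda$ groups.
2. Split each group into the least possible number $\mathcal N_\theta$ of parts $U$ on which $\|(X-X')\Sigma_S^{-1/2}\|_*\le\theta/12$.
3. For each $U$, let $F_U$ be the set of frequencies $f$ such that, for some $X\in U$,
$$
\sqrt{r_S(f)}\,\|\Sigma(X,r_S)^{-1/2}\hat X(f)\|>\kappa(X,r_S)/2 .
$$
This set is symmetric. Define $r:=r_S/4$ on $F_U$ and $r:=r_S$ elsewhere.
4. Apply a covariance split to $U$ for the profile $r$. The resulting parts $T$ are cells of $\mathcal A_j$, with $\theta_T:=\theta$.

Put $w_T:=1/L$ at level 0, and $w_T:=w_S/(LL'\mathcal N_\theta)$ afterwards. The weights at each level sum to at most 1.

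**The peak decreases.** Let $T$ have parent $S$, and let $X\in T$. Write $\Sigma,\kappa$ for the remaining covariance and the peak at $r_S$, and $\Sigma',\kappa'$ for those at $r_T$. Then $\Sigma/4\preceq\Sigma'\preceq\Sigma$. For every $f$,
$$
\sqrt{r_T(f)}\,\|\Sigma^{-1/2}\hat X(f)\|\le\kappa/2 .
$$
On $F_U$ this holds because $\sqrt r$ was halved, and off $F_U$ it holds by definition.

Let $\lambda\in[1/4,1]$ be the least eigenvalue of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then $\kappa'^2\le\kappa^2/(4\lambda)$ and $\det\Sigma'\le\lambda\det\Sigma$. Therefore
$$
\kappa'\le\kappa,\qquad \kappa'^2\det\Sigma'\le\tfrac14\kappa^2\det\Sigma .
$$
The first inequality gives $\theta_T\lesssim\sqrt s$. It also gives
$$
\theta_T\le2\theta_{T'}\quad\text{for every ancestor $T'$ of $T$ of positive level.} \tag{7}
$$
The second inequality, applied $J$ times, gives $\kappa(X,r_T)^2\le4^{-J}q^2s(q+1)^q\eta^{-2q}$ at level $J$. Since $\|M_{\sqrt r}X\|_*^2\le(q+1)\kappa(X,r)^2$, part (b) follows from (3).

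**Proof of (4).** By (6), $\Sigma_T\succeq\Sigma(X,r_S)/8\succeq\Sigma_S/16$. The two bounds now follow from steps 1 and 2.

**Density.** Fix $X_0\in U$. If $f\in F_U$, then (6) and steps 1 and 2 give
$$
\sqrt{r_S(f)}\,\|\Sigma_S^{-1/2}\hat X_0(f)\|>\frac{\theta}{4\sqrt2}-\frac\theta{12}>\frac\theta{12}.
$$
By (1) and (6), the mean over $f$ of the square of the left side is at most $2q$. Hence $\operatorname{dens}F_U\lesssim\theta^{-2}$. The set $\{r_T<1\}$ is the union of the at most $J$ sets $F_U$ used on the way to $T$. So (7) gives the first half of (5).

**Diameter.** Compute $\|(X-X')\Sigma_T^{-1/2}\|^2$ by Parseval's identity. The frequencies with $r_T=1$ contribute at most $8q$, by (1) and (6). The other frequencies exist only at positive levels, and contribute at most $\theta_T^2\operatorname{dens}\{r_T<1\}\lesssim\Lambda$. This completes (a).

**Weights.** By (a) for $S$ and Lemma 1, $\log\mathcal N_\theta\lesssim s\Lambda^3/\theta^2$. As $\theta^2\lesssim s$, the same bound holds for $\log(LL'\mathcal N_\theta)$. Summing over the ancestors of $T$ and using (7) gives the second half of (5). ∎

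## 5 Speed of convergence

Fix a measurable $\psi:\mathbb R^q\to[0,1]$. Define
$$
Z(X):=\sum_{i\in\Omega}\psi_{\eta^2I}\big((g\star X)_i\big),\qquad
Z(X,r):=\sum_{i\in\Omega}\psi_{\Sigma(X,r)}\big((g_r\star X)_i\big).
$$
Then $Z(X,1)=\mathbf EZ(X)$. For $r'\le r$, each $((g_{r'}-g_r)\star X)_i$ is Gaussian with covariance $\Sigma(X,r)-\Sigma(X,r')$. So integrating $Z(X,r')$ over $g_{r'}-g_r$ gives $Z(X,r)$.

### 5.1 One stage of the telescope

**Lemma 3.** *Let $T$ be a cell with parent $S$, and let $k\ge Cs\Lambda^9$ with $C$ large enough. With probability at least $1-3w_Te^{-2\Lambda^2}$, every $X\in T$ with $Z(X,r_S)\le3k/2$ satisfies*
$$
|Z(X,r_T)-Z(X,r_S)|\lesssim\Lambda^{9/2}\sqrt{ks}.
$$

*Proof.* Write $\theta:=\theta_T$ and $Y:=X\Sigma_T^{-1/2}$. Let $y(X)\in(\mathbb R^q)^\Omega$ be the restriction of $g_{r_T}\star Y$ to $\Omega$. We may write $g_{r_T}=g_{r_S}+M_u\gamma$, where $u=\sqrt{r_S-r_T}$ and $\gamma$ is standard Gaussian and independent of $g_{r_S}$. Denote integration over $\gamma$ by $\mathbf E_\gamma$.

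**A smooth truncated count.** Put
$$
\varphi(z):=\mathbf E\psi\big(\Sigma_T^{1/2}(z+\zeta)\big)+1/N,\qquad \Phi(y):=\sum_{i\in\Omega}\varphi(y_i).
$$
By (G3), Lemma 2(a) and $m\le N$,
$$
\Phi(y(X))=Z(X,r_T)+O(1),\qquad \mathbf E_\gamma\Phi(y(X))=Z(X,r_S)+O(1). \tag{8}
$$
The gradient and the Hessian of $\varphi$ are obtained by inserting the factors $\zeta$ and $\zeta\zeta^\top-I$ under the expectation. The event $\|\zeta\|^2>C\Lambda$ contributes at most $1/N$ to each. Hence $\|\nabla\varphi\|\lesssim\sqrt\Lambda\,\varphi$ and $\|\nabla^2\varphi\|\lesssim\Lambda\varphi$. Since $\varphi\le2$, we get
$$
\|\nabla\Phi\|^2\lesssim\Lambda\Phi. \tag{9}
$$

Fix a smooth function $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,3]$ and constant on $[4,\infty)$. Put $G:=k\chi(\Phi/k)$. On $(\mathbb R^q)^\Omega$ define a norm by
$$
\|\xi\|_{(k)}^2:=\max\Big\{\sum_i\lambda_i\|\xi_i\|^2:\ 0\le\lambda_i\le1,\ \sum_i\lambda_i\le k\Big\}.
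$$
Where $\Phi(y)\le4k$ we have $\sum_i\varphi(y_i)\|\xi_i\|^2\le4\|\xi\|_{(k)}^2$. At such points, therefore,
$$
|\langle\nabla\Phi,\xi\rangle|\lesssim\sqrt{\Lambda k}\,\|\xi\|_{(k)},\qquad \|\nabla^2\Phi\,\xi\|\lesssim\Lambda\|\xi\|_{(k)}.
$$
At all other points the derivatives of $G$ vanish. Since $\nabla G=\chi'\nabla\Phi$ and $\nabla^2G=\chi'\nabla^2\Phi+k^{-1}\chi''\nabla\Phi\nabla\Phi^\top$, integration along segments gives, for all $y,y'$,
$$
\|\nabla G(y)\|\lesssim\sqrt{\Lambda k},\qquad |G(y)-G(y')|\lesssim\sqrt{\Lambda k}\,\|y-y'\|_{(k)}, \tag{10}
$$
$$
\|\nabla G(y)-\nabla G(y')\|\lesssim\Lambda\|y-y'\|_{(k)}. \tag{11}
$$

**Increments.** Let $\Delta(X):=G(y(X))-\mathbf E_\gamma G(y(X))$. Take $X,X'\in T$, and put $\mu:=\|Y-Y'\|_*$. We claim that, for all $p\ge2$,
$$
\|\Delta(X)-\Delta(X')\|_{L^p}\lesssim\Lambda^2\sqrt k\,\mu\sqrt p. \tag{12}
$$

The vector $\xi:=y(X)-y(X')$ is distributed as the restriction of $g\star W$, where $W=M_{\sqrt{1-r_T}}(Y-Y')$. Here $\|W\|_*\le\mu$, and $\|W\|\lesssim\mu\sqrt\Lambda/\theta$ by (5) and Parseval's identity. Each $\xi_i$ is Gaussian with $\mathbf E\|\xi_i\|^2=\|W\|^2$, so
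$$
\mathbf E\|\xi\|_{(k)}\le\sqrt k\,\mathbf E\max_i\|\xi_i\|\lesssim\sqrt{k\Lambda}\,\|W\|.
$$
Moreover, $\|\xi\|_{(k)}$ is a $\mu$-Lipschitz function of a standard Gaussian vector. By (G1),
$$
\big\|\,\|\xi\|_{(k)}\big\|_{L^p}\lesssim\mu\big(\Lambda\sqrt k/\theta+\sqrt p\big). \tag{13}
$$

If $\sqrt p\ge\Lambda\sqrt k/\theta$, the right side of (13) is at most $2\mu\sqrt p$. Then (12) follows from (10), since $\mathbf E_\gamma$ is a contraction in $L^p$.

Suppose instead that $\sqrt p<\Lambda\sqrt k/\theta$. The derivative of $y(X)$ with respect to $\gamma$ is the linear map $L_Y:\gamma\mapsto(\gamma\star M_uY)|_\Omega$. By (4) its operator norm is $O(\theta)$, and that of $L_Y-L_{Y'}$ is at most $\mu$. The gradient of $G(y(X))-G(y(X'))$ in $\gamma$ equals
$$
(L_Y-L_{Y'})^\top\nabla G(y(X))+L_{Y'}^\top\big(\nabla G(y(X))-\nabla G(y(X'))\big).
$$
By (10) and (11), its norm is $O(\mu\sqrt{\Lambda k}+\theta\Lambda\|\xi\|_{(k)})$. By (13), this is $O(\Lambda^2\sqrt k\,\mu)$ in $L^p$. Applying (G1) conditionally on $g_{r_S}$ proves (12).

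**Chaining.** For a single $X$, (G1) and (10) give $\|\Delta(X)\|_{L^p}\lesssim\theta\sqrt{\Lambda kp}$. Put $v^2:=\log(1/w_T)+2\Lambda^2$. By (5) and $\theta\lesssim\sqrt s$, we have $\theta v\lesssim\sqrt s\,\Lambda^2$.

The set $T\Sigma_T^{-1/2}$ has Frobenius diameter $O(\sqrt\Lambda)$ and $\|\cdot\|_*$-diameter at most $\theta$. Apply (G2) with (12) and Lemma 1, and apply Markov's inequality with $p=v^2$ at one point of $T$. With probability at least $1-3e^{-v^2}$,
$$
\sup_{X\in T}|\Delta(X)|\lesssim\Lambda^2\sqrt k\,\big(\sqrt s\,\Lambda^{5/2}+\theta v\big)\lesssim\Lambda^{9/2}\sqrt{ks}. \tag{14}
$$

**Removing the truncation.** Suppose that (14) holds and $Z(X,r_S)\le3k/2$. Evaluate $\Phi$ and $G$ at $y(X)$. By (8), $\mathbf E_\gamma\Phi\le2k$. By (9) and (G1) with $p=2$, the variance of $\Phi$ in $\gamma$ is $O(\theta^2\Lambda k)$. Therefore
$$
0\le\mathbf E_\gamma(\Phi-G)\le\mathbf E_\gamma(\Phi-3k)_+\lesssim\sqrt{\Lambda ks}.
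$$
Also $G\le2k+|\Delta(X)|<3k$ by the assumption on $k$, and so $G=\Phi$. The statement now follows from (8) and (14). ∎

### 5.2 Summing the stages

*Proof of Theorem 1.* Put $D:=C_1s\Lambda^{11}$, with $C_1$ large. To a cell $T_0\in\mathcal A_0$ and all its descendants assign the deterministic number
$$
k:=D+\sup_{X\in T_0}\mathbf EZ(X).
$$
By (G3) and Lemma 2(a), $\mathbf EZ(X)\le k\le\mathbf EZ(X)+2D$ on $T_0$.

The weights at each level sum to at most 1. So the conclusion of Lemma 3 holds for all cells at once, with probability at least $1-3Je^{-2\Lambda^2}$. Assume this. Assume also that $\|g^{(l)}\|\le N$ for all $l$, which fails with probability at most $e^{-2\Lambda^2}$.

Let $T_0\supset\dots\supset T_J$ be the cells containing $X$, and put $Z_j:=Z(X,r_{T_j})$. Then $Z_0=\mathbf EZ(X)\le k$. For large $C_1$, the bound of Lemma 3 is at most $\sqrt{kD}/(2J)$, and $\sqrt{kD}\le k$. By induction on $j$, we get $Z_j\le3k/2$ and $|Z_j-Z_0|\le j\sqrt{kD}/(2J)$.

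At the last level, with $r=r_{T_J}$, we have
$$
(g-g_r)\star X=\sum_lg^{(l)}\star\big(c_lM_{\mathbf 1\{r\ge4^{-l}\}}X\big).
$$
Since $c_l\mathbf 1\{r\ge4^{-l}\}\le\sqrt r$, Lemma 2(b) bounds the norm of this sum by $(J+1)N^{-9}$. It also gives $\|\Sigma(X,r)-\eta^2I\|\le N^{-20}$. By (G3), $|Z(X)-Z_J|\lesssim1$. We have shown that
$$
|Z(X)-\mathbf EZ(X)|\lesssim\sqrt{D\,\mathbf EZ(X)}+D\qquad\text{for all }X\in\mathcal X. \tag{15}
$$

Apply (15) for all $s\le N$, with $\psi$ ranging over the indicators of closed boxes whose endpoints lie in $(N^{-1}\mathbb Z\cap[-N,N])\cup\{\pm\infty\}$. There are $N^{O(1)}$ cases, so for large $N$ all of them hold with probability at least $1-e^{-\Lambda^2}$.

Finally, let $h=\{a:X^\top a\in B\}$, where $B=\prod_cI_c$. Choose grid intervals $I_c^\pm$, with $I_c^-$ possibly empty, such that:

- $I_c^+$ contains the $1/N$-neighbourhood of $I_c$;
- $I_c$ contains the $1/N$-neighbourhood of $I_c^-$;
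- $I_c^+\setminus I_c^-$ has measure $O(1/N)$ under the centred normal law of variance $1+\eta^2$.

Let $\psi^\pm$ be the indicators of $\prod_cI_c^\pm$. Since $\eta=N^{-2}$,
$$
\psi^-_{\eta^2I}-1/N\le\mathbf 1_B\le\psi^+_{\eta^2I}+1/N .
$$
The columns of $X$ are unit vectors, so the means of $\psi^+_{\eta^2I}(X^\top a)$ and $\psi^-_{\eta^2I}(X^\top a)$ under $P$ differ by $O(1/N)$. Hence both means equal $P(h)+O(1/N)$. Now (15) for $\psi^+$ and $\psi^-$ gives
$$
m|P_\Omega(h)-P(h)|\lesssim\sqrt{DmP(h)}+D,
$$
which is (2). ∎

## 6 The binary embedding problem

The first question is whether the bits preserve angles. For $b,b'\in\{\pm1\}^\Omega$, let $\operatorname{Ham}(b,b')$ be the fraction of coordinates in which they differ. Take $q=3$ from now on.

**Theorem 2.** *On the event of Theorem 1, any $s$-sparse unit vectors $x,z$ at angle $\alpha$ satisfy*
$$
\big|\operatorname{Ham}(\operatorname{sign}Ax,\operatorname{sign}Az)-\alpha/\pi\big|\lesssim\sqrt{\varepsilon_s\alpha}+\varepsilon_s .
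$$
*In particular, $\operatorname{sign}Ax=\operatorname{sign}Az$ implies $\|x-z\|\lesssim s\Lambda^{11}/m$.*

*Proof.* The two classifiers disagree on the disjoint union of
$$
W_+:=\{a:\langle a,x\rangle\ge0>\langle a,z\rangle\},\qquad W_-:=\{a:\langle a,z\rangle\ge0>\langle a,x\rangle\}.
$$
Both sets belong to $\mathcal H_{s,3}$ and have probability $\alpha/(2\pi)$. Apply (2). If the Hamming distance is zero, the inequality forces $\alpha\lesssim\varepsilon_s$, and $\|x-z\|\le\alpha$. ∎

## 7 Recovering sparse signals

Theorem 2 shows that any sparse unit vector consistent with the bits is accurate. An efficient method with nearly the same accuracy is *normalized binary iterative hard thresholding* [10, 8, 12].

Given $b\in\{\pm1\}^\Omega$, start from any $s$-sparse unit vector $z_0$. At step $t$, compute
$$
u_t:=z_t+\frac{\sqrt{\pi/2}}mA^\top(b-\operatorname{sign}Az_t).
$$
Keep the $s$ entries of $u_t$ that are largest in absolute value, set the others to zero, and normalize to obtain $z_{t+1}$. If $u_t=0$, put $z_{t+1}:=z_t$. With the fast Fourier transform, one step takes $O(N\log N)$ operations.

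**Theorem 3.** *Put $\delta:=s\log^{12}N/m$. With probability at least $1-2N^{-\log N}$, the following holds for all $s$, all $s$-sparse unit vectors $x$, all $\beta\in[0,1]$ and all $b$ with $\operatorname{Ham}(b,\operatorname{sign}Ax)\le\beta$. For every $t\ge0$,*
$$
\|z_t-x\|\le2^{1-t}+C\delta+C\beta\sqrt{\log(e/\beta)},
$$
*where $C$ is an absolute constant and the last term is 0 for $\beta=0$.*

*Proof.* Work on the event of Theorem 1, intersected with $\{\max_t|g_t|\le2\Lambda\}$. The latter event fails with probability at most $Ne^{-2\Lambda^2}\le e^{-\Lambda^2}$. By (2), every $s$-sparse unit vector $v$ satisfies
$$
P_\Omega(|\langle a,v\rangle|>\tau)\lesssim e^{-\tau^2/2}+\varepsilon_s\qquad(\tau\ge0). \tag{16}
$$

**Large values.** Put $K:=2\sqrt\Lambda$. Let $R(s)$ be the supremum of $\frac1m\sum_{i\in\Omega}(|\langle a_i,v\rangle|-K)_+$ over $s$-sparse unit vectors $v$. By (16), $R(1)\lesssim\Lambda\varepsilon_1$.

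A $2s$-sparse unit vector can be written as $v=\lambda_1v_1+\lambda_2v_2$, where the $v_l$ are $s$-sparse unit vectors, $\lambda_l\ge0$ and $\lambda_1+\lambda_2\le\sqrt2$. Then
$$
(|\langle a,v\rangle|-K)_+\le K\mathbf 1\{|\langle a,v\rangle|>K\}+\sum_{l=1}^2\lambda_l(|\langle a,v_l\rangle|-K)_+ .
$$
So $R(2s)\le\sqrt2R(s)+CK\varepsilon_{2s}$. Since $\varepsilon_s$ is linear in $s$ and $R$ is nondecreasing, iteration gives $R(2s)\lesssim\Lambda\varepsilon_s\lesssim\delta$.

**The update without sign errors.** Let $x,z$ be $s$-sparse unit vectors, and let $v$ be a $2s$-sparse unit vector. With $W_\pm$ as in Section 6,
$$
\operatorname{sign}\langle a,x\rangle-\operatorname{sign}\langle a,z\rangle=2(\mathbf 1_{W_+}-\mathbf 1_{W_-})(a).
$$
The value of $\langle a,v\rangle$ clipped to $[-K,K]$ equals
$$
\int_0^K\big(\mathbf 1\{\langle a,v\rangle>\tau\}-\mathbf 1\{\langle a,v\rangle<-\tau\}\big)\,d\tau .
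$$
The intersections of $W_\pm$ with these half-spaces lie in $\mathcal H_{2s,3}$ and have probability at most $\|x-z\|$. Apply (2) to them, integrate over $\tau$, and use $K^2\varepsilon_{2s}\lesssim\delta$.

Clipping changes the empirical mean of the product by at most $2R(2s)$, and its Gaussian mean by $O(N^{-2})$. Under $P$, the mean of $\operatorname{sign}(\langle a,x\rangle)\langle a,v\rangle$ is $\sqrt{2/\pi}\,\langle x,v\rangle$. We obtain
$$
\Big|\frac{\sqrt{\pi/2}}m\langle\operatorname{sign}Ax-\operatorname{sign}Az,Av\rangle-\langle x-z,v\rangle\Big|\lesssim\sqrt{\delta\|x-z\|}+\delta. \tag{17}
$$

**Sign errors.** By (16),
$$
\frac1{2m}|\langle b-\operatorname{sign}Ax,Av\rangle|\le\int_0^K\min\{\beta,P_\Omega(|\langle a,v\rangle|>\tau)\}\,d\tau+R(2s)\lesssim\delta',
$$
where $\delta':=\delta+\beta\sqrt{\log(e/\beta)}$.

**Iteration.** Put $d_t:=\|z_t-x\|$. The last two bounds give $|\langle u_t-x,v\rangle|\lesssim\sqrt{\delta d_t}+\delta'$ for every $2s$-sparse unit vector $v$.

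Let $\tilde u$ be the thresholded vector, and let $V$ be the union of the supports of $\tilde u$ and $x$. Since $\tilde u$ is a best $s$-sparse approximation of $u_t|_V$, we have $\|\tilde u-x\|\le2\|(u_t-x)|_V\|$. Normalization gives $d_{t+1}\le2\|\tilde u-x\|$, which also holds when $\tilde u=0$. Hence
$$
d_{t+1}\le C\big(\sqrt{\delta d_t}+\delta'\big)\le d_t/2+C'\delta'.
$$
As $d_0\le2$, the statement follows. ∎

Taking $z=-x$ and $v=x$ in (17) gives
$$
\Big|\frac{\sqrt{\pi/2}}m\|Ax\|_1-1\Big|\lesssim\sqrt\delta+\delta
$$
for all $s$-sparse unit vectors $x$. This is the $\ell_1/\ell_2$ restricted isometry property studied in [4], now for all sparsity levels and an arbitrary fixed set of rows.

The order $s/m$ in Theorem 3 cannot be improved by any matrix or decoder, by the counting argument of [10]. Let $2\le s\le m$, and consider the unit vectors supported on the first $s$ coordinates whose first coordinate is positive. Their sign patterns form a class of VC dimension at most $s-1$, so there are at most $(em/(s-1))^{s-1}$ patterns. The other $s-1$ coordinates fill an open unit ball. Comparing volumes shows that the worst-case error is at least $(s-1)/(em)$.
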